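# The Lags the Lasso Invents: Concave Majorants in Persistent Gaussian HAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lasso asymptotically recovers the lags of a fixed stationary heterogeneous autoregressive (HAR) model. Fitted HAR models, however, lie close to a unit root, where the margin behind this result disappears. We ask which false lags the lasso then selects.

We study Gaussian autoregressions of fixed order whose coefficients are bounded below by a positive constant and sum to $1-\delta\le1$. We allow $q\le n^{1-\epsilon}$ superfluous lags and a range of penalties $\lambda$ containing the customary rate. Put $\mu=\sqrt n\lambda\delta/\sigma^2$, where $\sigma^2$ is the innovation variance. Selection is consistent exactly when $\mu\to\infty$. For bounded $\mu$, the twice-summed false coefficients follow the increasing concave majorant of a random walk with drift $-\mu$. The number of false lags is then, up to $O_P(1)$, Poisson with mean $\frac12\log\min(q,\lceil\mu^{-2}\rceil)$. If $q\to\infty$ and $\mu^2q\to0$, the longest false lag obeys the arcsine law.

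**Keywords:** Heterogeneous Autoregressive Model, Lasso, Unit Root, Concave Majorant, Arcsine Law

**JEL Classification:** C22, C52, C58

## 1 Introduction

Realized volatility is highly persistent. Corsi's (2009) HAR model captures this with daily, weekly and monthly averages, which together form an autoregression with 22 positive coefficients. Audrino & Knaus (2012) check this lag structure by running the lasso on 100 lags. They prove that a true HAR model is recovered asymptotically, and they find selected lags far beyond 22 in the data. Audrino, Camponovo & Roth (2017) pursue the question with the adaptive lasso.

The proof of Audrino & Knaus shows that the irrepresentable condition of Zhao & Yu (2006) holds with margin $\delta$, which is one minus the sum of the coefficients. Their own estimates put this margin at about 0.03. It is therefore natural to ask what the lasso does when the margin is too small for the penalty. How many false lags does it select, and where are they?

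Existing theory does not answer this. Nardi & Rinaldo (2011) allow a growing number of lags but keep the margin fixed. Kock (2016) treats the adaptive lasso in a Dickey–Fuller regression of fixed order. For persistent predictors, Lee, Shi & Gao (2022) give limits in fixed dimension, Mei & Shi (2024) give rates in high dimension, and Chen, Liao, Mei & Shi (2026) prove inconsistency under cointegration. Closest to our question is Example 2.2 of Huang, Ing & Tsay (2025), which has a unit root, one superfluous lag and one exogenous regressor. There the lower limit of the probability of correct selection is at most 1/2 for every penalty. We know of no earlier limit law for the number or positions of the false lags.

This paper gives both for Gaussian models with positive coefficients, under the conditions on the lag window and penalty in Section 2.2. On the positive orthant the lasso penalizes only the sum of the coefficients. Near a unit root the data determine this sum very accurately, so the penalty acts mainly as a sign constraint. Nonnegative coefficients have monotone tail sums, and the lasso becomes, approximately, an isotonic regression of noise. As a result the false lags are logarithmically few, yet they can spread over the whole lag window.

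Several ingredients have precedents. Shibata (1976) and Woodroofe (1982) connect overfitting by information criteria in nested models to random walks and arcsine laws. Slawski & Hein (2013) show that sign constraints alone can regularize. Tibshirani & Suo (2016) impose monotonicity on lag coefficients deliberately. The combinatorics of concave majorants goes back to Sparre Andersen (1954), and counting active constraints by Stein's identity follows Meyer & Woodroofe (2000).

Section 2 states the results, Section 3 relates them to the volatility application, and Section 4 concludes. All proofs are in the appendices.

## 2 Theoretical Foundation

### 2.1 The HAR model near a unit root

Let $x_t$ be log realized variance, centered if it is stationary, and suppose that

$$x_t=\sum_{j=1}^s\phi_jx_{t-j}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,\sigma^2).\tag{1}$$

The order $s$ and the variance $\sigma^2$ are fixed. The coefficients may depend on the sample size $n$, subject to

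$$\phi_j\ge\underline\phi>0,\qquad \delta:=1-\sum_j\phi_j\ge0,$$

with $\underline\phi$ fixed. If $\delta>0$, we take the stationary solution. If $\delta=0$, we take a solution with stationary increments. Write $m=\sum_jj\phi_j$. The HAR model is the case $s=22$ with

$$\phi_j=\beta^{(d)}1_{\{j=1\}}+\tfrac15\beta^{(w)}1_{\{j\le5\}}+\tfrac1{22}\beta^{(m)}.$$

### 2.2 The lasso and its effective penalty

With $p=s+q$ candidate lags, $q\ge1$, the lasso estimate $\hat\phi$ minimizes

$$\frac1{2n}\sum_{t=1}^n\Big(x_t-\beta_0-\sum_{j=1}^p\beta_jx_{t-j}\Big)^2+\lambda\sum_{j=1}^p|\beta_j|.\tag{2}$$

The false lags, counted from $s$, form the set $\hat F=\{k\ge1:\hat\phi_{s+k}\ne0\}$. Put

$$r=\min(q,\lceil1/\delta\rceil),\qquad d=\delta+1/n,$$

with $1/0=\infty$. The penalty $\lambda$ is deterministic, and we assume:

**(A1)** For some fixed $\kappa>0$ and all large $n$, $\;q/n+\lambda^2rd\le n^{-2\kappa}$.

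**(A2)** $n\lambda^2/\big(r\log(2q/r)\big)\to\infty$.

Audrino & Knaus use the rate $\sqrt{\log n\log p/n}$. The sample standard deviation of $x$ has order $d^{-1/2}$, so for standardized regressors this rate corresponds to

$$\lambda\asymp\sqrt{\log n\log p/(nd)}.\tag{3}$$

Since $rd\le3$, this choice satisfies (A1) and (A2) for every sequence $\delta$ and every $q\le n^{1-\epsilon}$.

Our results depend on the *effective penalty* $\mu$ and the *horizon* $h$:

$$\mu=\frac{\sqrt n\,\lambda\,\delta}{\sigma^2},\qquad h=\min(q,\lceil\mu^{-2}\rceil).$$

### 2.3 The false lags

Let $Z_1,Z_2,\dots$ be independent standard normal variables. The first result expresses the probability of recovery through the autoregression itself.

**Theorem 1.** *Assume (1), (A1) and (A2). With probability tending to one, $\hat\phi_1,\dots,\hat\phi_s$ are positive and the other lag coefficients are nonnegative. Let*

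$$Y_k=\sum_{j=1}^s\phi_jY_{k-j}-\mu+Z_k,\qquad Y_k=0\text{ for }k\le0.$$

*Then*

$$P(\hat F=\emptyset)=P(Y_1\le0,\dots,Y_q\le0)+o(1).$$

*In particular, the lasso is model selection consistent if and only if $\mu\to\infty$.*

For a random walk ($s=1$, $\delta=0$), Sparre Andersen's formula gives $\binom{2q}q4^{-q}+o(1)$ for every admissible penalty.

To describe what happens when recovery fails, let

$$S_k=Z_1+\dots+Z_k-\mu k.$$

Its *majorant* $\bar S$ is the least concave nondecreasing function on $[0,\infty)$ with $\bar S(k)\ge S_k$ for $0\le k\le q$. We compare it with

$$\hat G(x)=\frac{\sqrt n}m\sum_{k=1}^q\hat\phi_{s+k}\min(x,k),$$

a piecewise linear function whose kinks are exactly the false lags.

**Theorem 2.** *Assume (1), (A1), (A2) and that $\mu$ is bounded. Put $\gamma=\kappa/5$. Then $\delta h\to0$, and the data and the walk can be coupled so that*

$$\sup_{x>0}\frac{|\hat G(x)-\bar S(x)|}{x^{1/2-\gamma}+\delta\sqrt h\,x}=O_P(1).$$

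Let $W$ be a standard Brownian motion. Write $\mathcal V(\nu,T)$ for the set of times in $[0,T]$ at which $W_t-\nu t$ touches its least concave nondecreasing majorant. Convergence of sets refers to the Hausdorff metric.

**Theorem 3.** *Assume (1), (A1) and (A2), and put $\hat F_0=\hat F\cup\{0\}$.*

*(i) If $q\to\infty$ and $\mu\sqrt q\to\nu<\infty$, then $\hat F_0/q$ converges in law to $\mathcal V(\nu,1)$. For $\nu=0$,*

$$P(\max\hat F_0\le aq)\to\frac2\pi\arcsin\sqrt a,\qquad0\le a\le1.$$

*(ii) If $\mu\to0$ and $\mu\sqrt q\to\infty$, then $\mu^2\hat F_0$ converges in law to $\mathcal V(1,\infty)$.*

These statements do not determine the number of false lags, because one kink of $\bar S$ could correspond to a cluster of selected lags. The last theorem shows that clusters contribute only $O_P(1)$ lags in total.

**Theorem 4.** *Assume (1), (A1), (A2) and that $\mu$ is bounded. On an extended probability space there are Poisson variables $\Pi_n$ with mean $\frac12\log h$ such that*

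$$|\hat F|=\Pi_n+O_P(1).$$

*If also $h\to\infty$, then $(|\hat F|-\frac12\log h)/\sqrt{\frac12\log h}$ is asymptotically standard normal.*

The limit laws in Theorems 3 and 4 depend on neither the order $s$ nor the division of weight among the true lags.

## 3 Implications for the Volatility Application

Under the tuning (3) we have $\mu^2\asymp\delta^2\log n\log p/d$. Selection is therefore consistent if and only if

$$\delta\log n\log p\to\infty.$$

Even a logarithmically slow approach to the unit root can destroy consistency. If $\delta=O(1/n)$ and $q\to\infty$, then $\mu^2q\to0$. The lasso then selects about $\frac12\log q$ false lags. With limiting probability one half, at least one of them lies in the upper half of the lag window.

The following is only a rough calibration. The rounded HAR coefficients in Table 2 of Audrino & Knaus sum to between 0.94 and 1.00, and the HAR forecast error variances in their Table 4 lie between 0.09 and 0.20. Take $\delta=0.03$ and $\sigma^2=0.15$. Reading their penalty in the normalization (2) gives $\sqrt n\lambda\approx6$, and hence $\mu\approx1.2$.

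At this value the theory suggests occasional false lags shortly after lag 22. Their simulation shows such a pattern: for Hasbro, lags 23 to 26 are selected in 13%, 8%, 8% and 5% of the runs. Very distant lags require a smaller $\mu$, so this calibration does not explain the distant lags in their real data. Their monthly coefficients are also below $n^{-1/2}$, whereas our theory keeps the true coefficients away from zero.

## 4 Conclusions and Further Research

In a Gaussian autoregression with positive coefficients, and under (A1)–(A2), the false lags of the lasso are governed by the effective penalty $\mu$. When it is small, they follow the concave majorant of a random walk. A distant selected lag should therefore be judged against the horizon $h$ before it is read as evidence against the HAR model.

We have not treated non-Gaussian innovations, data-dependent penalties, or true coefficients of order $n^{-1/2}$. For penalties below (A2) we expect negative coefficients to appear and a taut string to replace the majorant, but we have not proved this.

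## A Reduction to a Projection on a Cone

We first express the superfluous lags through time-reversed innovations. We then bound the sample moments and couple the score with Gaussian noise. Finally we show that a sign-constrained estimator solves the lasso.

Dividing $x$ by $\sigma$ and $\lambda$ by $\sigma^2$, we may take $\sigma=1$. Constants $c,C>0$ do not depend on $n$, which is always large. Matrix norms are operator norms.

We write $X\prec a$ if, for every $\epsilon>0$, the probability $P(|X|>n^\epsilon a)$ decays faster than every power of $n$. Derivatives are taken with respect to $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. Gaussian hypercontractivity gives

$$|X|+\|\nabla X\|\prec\|X\|_{L^2}\tag{4}$$

for polynomials $X$ of degree at most two in the innovations, simultaneously for polynomially many $X$.

### A.1 Impulse responses

Let $\phi(z)=1-\sum_j\phi_jz^j$ and $1/\phi(z)=\sum_ju_jz^j$, with $u_j=0$ for $j<0$. Put $U_k=\sum_{j<k}u_j$.

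**Lemma 1.** *We have $0\le u_j\le1$, $U_k\le\min(k,1/\delta)$ and $\sum_j|u_j-u_{j-1}|\le C$. For $0\le j\le2/\delta$ we have $u_j\ge c$. Moreover $(mu_j-1)_{j\ge0}$ is the sum of a sequence bounded by $Ce^{-cj}$ and a monotone sequence bounded by $C\delta(j+1)$.*

*Proof.* The first two claims follow from the recursion for $u$ and from $\sum_ju_j=1/\delta$.

Choose $\rho\in[\underline\phi,1]$ so that the numbers $f_j=\phi_j\rho^{-j}$ sum to one, and put $\tilde m=\sum_jjf_j$. Since $\sum_j(f_j-\phi_j)=\delta$, we have $1-\rho\le C\delta$ and $0\le\tilde m-m\le s\delta$.

The polynomial $(1-\sum_jf_jz^j)/(1-z)$ has no zero in the closed unit disc and equals $\tilde m$ at $z=1$. By compactness of the set of admissible $f$, it is uniformly bounded away from zero on a fixed larger disc. Cauchy's estimate gives

$$\rho^{-j}u_j=1/\tilde m+O(e^{-cj}).$$

Together with $u_j\ge\underline\phi^{\,j}$, this proves the remaining claims. The monotone sequence is $m\rho^j/\tilde m-1$. ∎

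Define $g_k\in\mathbb R^q$ by $g_k(i)=mu_{k-i}$. Lemma 1 and summation by parts give, for $k,l\le q$,

$$\begin{gathered}\|g_k\|_1+\|g_k\|^2\le C\min(k,r),\qquad\|g_k-g_l\|^2\le C|k-l|,\\|\langle g_k,v\rangle|\le C\max_{i\le k}|v_1+\dots+v_i|.\end{gathered}\tag{5}$$

For $k,l\le r$ they also give

$$\begin{aligned}\langle g_k,\mathbf1\rangle&\ge ck,&|\langle g_k,\mathbf1\rangle-k|&\le C(1+\delta k^2),\\\langle g_k,g_l\rangle&\ge c\min(k,l),\quad&|\langle g_k,g_l\rangle-\min(k,l)|&\le C(1+\delta kl).\end{aligned}\tag{6}$$

The increments of $x$ have bounded spectral density, and $\operatorname{Var}x_t\le1/\delta$ when $\delta>0$. Hence $\operatorname{Var}(x_t-x_0)\le C/d$ for $0\le t\le n$.

### A.2 A change of variables

Define the backward innovations

$$e_t=x_{t-s}-\sum_j\phi_jx_{t-s+j}=\sum_{j\ge0}\psi_j\varepsilon_{t-j}.$$

Their transfer function is $z^s\phi(1/z)/\phi(z)$, where a factor $1-z$ cancels if $\delta=0$. It has modulus one on the unit circle, so the $e_t$ are independent standard normal variables. Also

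$$x_{t-s}-x_{t-s+1}=\sum_{j\ge0}(u_j-u_{j-1})e_{t+j}.\tag{7}$$

Solving the backward recursion gives

$$x_{t-s-k}=\sum_{i=1}^ku_{k-i}e_{t-i}+\sum_{j=1}^sa_{kj}x_{t-j},\qquad a_{kj}\ge0,\quad\sum_ja_{kj}=1-\delta U_k.\tag{8}$$

The last equality follows by inserting the constant sequence $x\equiv1$. It is an exact form of the bound in Lemma 1 of Audrino & Knaus (2012).

Let $A$ be the $n\times q$ matrix with entries $e_{t-k}/\sqrt n$. Let $D$ have the columns

$$D_{t0}=\frac1{\sqrt n},\qquad D_{tj}=\frac{x_{t-j}-x_{t-j-1}}{\sqrt n}\ \ (1\le j<s),\qquad D_{ts}=\sqrt{\frac dn}\,(x_{t-1}-x_0).$$

For a coefficient vector $\beta$ put

$$b_k=\frac{\sqrt n\,\beta_{s+k}}m,\qquad\theta=\sum_kb_kg_k,\qquad\omega_j=\beta_j-\phi_j+\sum_ka_{kj}\beta_{s+k}.$$

By (8), the residual vector is $\varepsilon-D\alpha-A\theta$, where $\alpha$ is defined by $(D\alpha)_t=\beta_0+\sum_j\omega_jx_{t-j}$. Moreover

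$$n\lambda\sum_{j=1}^p\beta_j=\text{const}+\langle\pi,\alpha\rangle+\mu\langle\mathbf1,\theta\rangle,\qquad\pi=(0,\dots,0,\lambda\sqrt{nd})'.$$

The *restricted problem* replaces $|\beta_j|$ by $\beta_j$ in (2). It imposes $b_k\ge0$ for $k\le r$ and $b_k=0$ for $k>r$. Set

$$\begin{gathered}M=D'D,\qquad B=A'D,\qquad\xi=A'\varepsilon,\\H=A'A-BM^{-1}B',\qquad y=\xi-BM^{-1}(D'\varepsilon-\pi).\end{gathered}$$

Minimizing over $\alpha$ gives $\alpha=M^{-1}(D'\varepsilon-\pi-B'\theta)$ and leaves

$$\min\Big\{\tfrac12\theta'H\theta-\langle y-\mu\mathbf1,\theta\rangle:\ \theta=\sum_{k\le r}b_kg_k,\ b\ge0\Big\}.\tag{9}$$

From now on $\theta$ and $b$ denote its solution. Write $F=\{k:b_k>0\}$, $N=|F|$ and $G(x)=\sum_kb_k\min(x,k)$. The optimality conditions are

$$R_k:=\langle g_k,y-\mu\mathbf1-H\theta\rangle\le0\quad(k\le r),\qquad R_k=0\quad(k\in F).\tag{10}$$

### A.3 Sample moments

Define the $q\times q$ matrix $\tau$ by $\tau v=\partial_{Av}\xi$, the derivative of $\xi$ in the direction $Av$.

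**Lemma 2.** *The entries of $M$, $D'\varepsilon$ and $\sqrt nB$, and their gradients, are $\prec1$. Also $\|M^{-1}\|\prec1$, and*

$$\begin{aligned}\mathcal E:={}&\|A'A-I\|+\|H-I\|+\|\tau-I\|+\sqrt r\,\|y-\xi\|_\infty\\&+\sup_{\|v\|=1}\big(\|\partial_vH\|+\sqrt r\,\|\partial_v(y-\xi)\|_\infty\big)\prec n^{-\kappa}.\end{aligned}$$

*Proof. Entries.* By (4), it suffices to bound second moments. We have $E\|D_j\|^2\le C$, which handles $M$ because $D_j$ is Gaussian. It also handles $D_j'\varepsilon$, a sum of martingale differences.

By (7), $\sum_te_{t-k}D_{tj}$ is a sum of reverse martingale differences for $j<s$. For $j=s$, write $x_{t-1}-x_0=(x_{t-1}-x_n)+(x_n-x_0)$. The first part again gives reverse martingale differences. The second gives $\sqrt d(x_n-x_0)\cdot n^{-1/2}\sum_te_{t-k}$, which is bounded in $L^2$.

*The inverse of $M$.* Apply the filter with polynomial $(1-z)\phi(z)$ to an arbitrary vector $D\alpha$. For $t\ge s+2$ the result is $\sum_j\omega_j(\varepsilon_{t-j}-\varepsilon_{t-j-1})$. The sample second moment matrix of these $s$ differences is within $\prec n^{-1/2}$ of a fixed positive definite matrix. Since $\alpha_j=-\sqrt n\sum_{i>j}\omega_i$ for $1\le j<s$, we get $|\alpha_j|\prec\|D\alpha\|$ for these $j$, uniformly in $\alpha$.

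The same bound follows for $\alpha_s$, and then for $\alpha_0$, once we show that $1/V\prec1$. Here $V$ is the squared distance of $D_s$ from the constant vectors.

Fix an integer $J$, let $l=\lfloor n/(J+1)\rfloor$, and put

$$V_t=d\sum_{i=1}^J(x_{t+il}-x_{t+(i-1)l})^2,\qquad0\le t<l.$$

Each increment has conditional variance $\sum_{j<l}u_j^2\ge c_J/d$ given the past. Thus $P(V_t\le a)\le C_Ja^{J/2}$. The average of the $V_t$ is at most $C_JV$, so $V\le a$ forces at least half of them to be at most $2C_Ja$. Markov's inequality gives $P(V\le a)\le C_J'a^{J/2}$. As $J$ is arbitrary, $1/V\prec1$.

*The matrices $A'A$ and $\tau$.* Put $\tilde e_t=\sum_{t'=1}^n\psi_{t'-t}\varepsilon_{t'}$, with $\psi_j=0$ for $j<0$. This Gaussian sequence has covariance at most $I$, and $\tilde e_t$ depends only on innovations from time $t$ onward. Differentiation gives

$$n(A'A)_{ij}=\sum_{t=1}^ne_{t-i}e_{t-j},\qquad n(\tau-A'A)_{ij}=\sum_{t=1}^n\tilde e_{t+i}e_{t-j}.$$

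Replace the summation range by $j<t\le n+j$. This produces a Toeplitz matrix with mean $nI$ and a Hankel matrix with mean zero.

The norm of a Toeplitz or Hankel matrix is at most the supremum of the trigonometric polynomial formed from its entries. For our two matrices, each value of that polynomial is a bilinear form with at most $2nq$ coefficients of modulus one. Its standard deviation is at most $C\sqrt{nq}$. Applying (4) on a polynomially fine grid of frequencies shows that both centered matrices are $\prec\sqrt{nq}$.

Each of the two boundary corrections is a product of two $q\times q$ Toeplitz or Hankel matrices, one of them triangular. Their trigonometric polynomials are Gaussian with variance at most $2q$, so the corrections are $\prec q$. Hence

$$\|A'A-I\|+\|\tau-I\|\prec\sqrt{q/n}.$$

*The remaining terms.* For $\|v\|=1$, every column of $\partial_vA$ has norm at most $n^{-1/2}$, so $\|\partial_vA\|\le\sqrt{q/n}$. The entrywise bounds give $\|B\|+\|\partial_vB\|\prec\sqrt{q/n}$, uniformly in $v$. By the product rule, $H-I$ and $\partial_vH$ are $\prec\sqrt{q/n}$. Likewise the entries of $y-\xi$ and their derivatives are $\prec n^{-1/2}+\lambda\sqrt d$. Now apply (A1). ∎

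**Lemma 3.** *(a) The data can be coupled with $(Z_k)$ so that, with probability at least $1-n^{-\kappa/3}$,*

$$\Big|\sum_{i\le k}(\xi_i-Z_i)\Big|\le n^{-\kappa/4}\sqrt k\qquad\text{for all }k\le q.$$

*(b) Both $\max_{k\le q}|\langle g_k,\xi\rangle|$ and $\max_{k\le q}|\langle g_k,Z\rangle|$ are $O_P\big(\sqrt{r\log(2q/r)}\big)$.*

*Proof.* (a) Row $t$ of $A$ does not depend on $\varepsilon_t$. Gaussian integration by parts therefore gives

$$E[\xi_jf(\xi)]=\sum_iE[\tau_{ij}\partial_if(\xi)].$$

A matrix with this property, conditioned on $\xi$, is called a Stein kernel. We use Proposition 3.1 of Ledoux, Nourdin & Peccati (2015): the squared $2$-Wasserstein distance from a centered vector to a standard Gaussian vector is at most the mean squared Frobenius distance of its Stein kernel from $I$.

Partition $\{1,\dots,q\}$ at the points $k_0=0$ and $k_{i+1}=\min(q,k_i+1+\lfloor n^{-\kappa}k_i\rfloor)$. There are $J\le Cn^\kappa\log n$ blocks. Let the columns of $Q$ be their normalized indicators. Then $Q'\tau Q$ gives a Stein kernel for $Q'\xi$, so there is a coupling with

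$$E\|Q'(\xi-Z)\|^2\le J\,E\|\tau-I\|^2\le n^{-\kappa+o(1)}.$$

Here Lemma 2 passes to expectations because the moments of $\tau$ are polynomially bounded. The inequalities of Markov and Cauchy–Schwarz now give the claim at block endpoints, with a margin of a power of $n$.

Since $\xi$ has covariance $I$, (4) shows that the partial sums of $\xi$ and $Z$ over $(k_i,k]$, with $k<k_{i+1}$, are $\prec n^{-\kappa/2}\sqrt k$. This proves (a).

(b) The centered quadratic form $\langle v,\xi\rangle$ has variance $\|v\|^2$ and operator norm at most $\|v\|_1/\sqrt n\le n^{-\kappa}\|v\|$. By Bernstein's inequality for Gaussian quadratic forms, the largest absolute value among $J\le n$ such forms has mean at most $C\max\|v\|\sqrt{\log2J}$.

Chain the indices $k$ through the grids of mesh $2^i\le r$, using (5). The resulting bound is

$$C\sum_{2^i\le r}\sqrt{2^i\log(2q/2^i)}\le C\sqrt{r\log(2q/r)}.$$

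The same argument applies to $Z$. ∎

### A.4 The restricted solution is the lasso

By (4), $\Lambda:=\max_{k\le r}|\langle g_k,\xi\rangle|/\sqrt k\prec1$. Put

$$\mathcal R=n^{\kappa/2}\mathcal E+n^{-\kappa/4}(\Lambda+\|M^{-1}\|).$$

Then $P(\mathcal R\ge1)$ decays faster than every power of $n$. On $\{\mathcal R\le2\}$, (10) and (5) give

$$\tfrac12\|\theta\|^2\le\theta'H\theta\le\langle y,\theta\rangle\le(\Lambda+1)\sum_kb_k\sqrt k.$$

Since $\theta_i\ge c\sum_{k\ge i}b_k$, we also have

$$\sum_kb_k\sqrt k\le\sum_{i\le r}i^{-1/2}\sum_{k\ge i}b_k\le C\sqrt{\log n}\,\|\theta\|.$$

Consequently, on $\{\mathcal R\le2\}$,

$$\|\theta\|^2+|\langle\xi,\theta\rangle|\le C(\Lambda+1)^2\log n.\tag{11}$$

Let $\Omega$ be the intersection of $\{\mathcal R<1\}$ with the event of Lemma 3(a), so that $P(\Omega^c)\le2n^{-\kappa/3}$. By (5) and (11), on $\Omega$ and for $k\le r$,

$$|\langle g_k,\xi-Z\rangle|+|\langle g_k,y-\xi\rangle|+|\langle g_k,(H-I)\theta\rangle|\le n^{-\gamma}\sqrt k.\tag{12}$$

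Write $T_k=Z_1+\dots+Z_k$ and $T_k^*=\max_{i\le k}|T_i|$. Combining $R_k=0$ with (5), (6) and (12) yields, on $\Omega$,

$$G(k)+\mu k\le C(T_k^*+\sqrt k)\qquad(k\in F).\tag{13}$$

In particular $G(\infty)=\sum_kkb_k=O_P(\sqrt r)$.

**Lemma 4.** *With probability tending to one, the restricted solution has $\beta_1,\dots,\beta_s>0$ and is the unique solution of (2).*

*Proof.* We verify the lasso optimality conditions, as in the witness method of Wainwright (2009).

By Lemma 2 and (11), $\|\omega\|\le C\|\alpha\|/\sqrt n\prec n^{-1/2}+\lambda\sqrt d$, which is $O(n^{-\kappa})$. Also $\sum_k\beta_{s+k}\le mG(\infty)/\sqrt n=o_P(1)$. Hence $\beta_j=\phi_j+o_P(1)$ for $j\le s$, and these coefficients are positive with probability tending to one.

The residuals $\hat\varepsilon_t$ sum to zero, and $n^{-1}\sum_tx_{t-j}\hat\varepsilon_t=\lambda$ for $j\le s$. Since $A'\hat\varepsilon=y-H\theta$, equation (8) gives

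$$\frac1n\sum_tx_{t-s-k}\hat\varepsilon_t=\lambda(1-\delta U_k)+\frac{\langle g_k,y-H\theta\rangle}{m\sqrt n}=\lambda+\frac{R_k}{m\sqrt n}.\tag{14}$$

On $\Omega$, for all $k\le q$,

$$|\langle g_k,y-H\theta\rangle|\le|\langle g_k,\xi\rangle|+C\sqrt r+CG(\infty).$$

By Lemma 3(b) and (A2), this is $o_P(\sqrt n\lambda)$ uniformly in $k$.

So, with probability tending to one, (14) exceeds $-\lambda$ for all $k$. For $k>r$ it is below $\lambda$, because then $\delta U_k\ge c$. For $k\le r$, (10) shows that it is at most $\lambda$, with equality on $F$. These are the lasso optimality conditions. The solution is unique because $M$ and $H$ are invertible. ∎

## B Proof of Theorem 1

Lemma 4 gives the statement about signs. By (10), $F$ is empty exactly when $\langle g_k,y-\mu\mathbf1\rangle\le0$ for all $k\le r$. On $\Omega$, (12) shows that these quantities differ from $\langle g_k,Z-\mu\mathbf1\rangle=mY_k$ by at most $n^{-\gamma}\sqrt k$.

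Nazarov's inequality (Chernozhukov, Chetverikov & Kato 2017, Lemma A.1) states that a centered Gaussian vector $X\in\mathbb R^r$ with variances at least $c$ satisfies

$$P(X\le a+t\mathbf1)-P(X\le a)\le Ct\sqrt{\log2r}$$

for all $a\in\mathbb R^r$ and $t>0$. Applying it to $X_k=\langle g_k,Z\rangle/\sqrt k$ gives

$$P(F=\emptyset)=P\big(\max_{k\le r}Y_k\le0\big)+o(1).$$

For $k>r$ we have $EY_k=-\sqrt n\lambda\delta U_k\le-c\sqrt n\lambda$. By Lemma 3(b) and (A2), all these $Y_k$ are negative with probability tending to one. This proves the formula.

Finally, with $\Phi$ the standard normal distribution function and $\bar\Phi=1-\Phi$, (5) and (6) give

$$1-\sum_{k\ge1}\bar\Phi(c\mu\sqrt k)\le P\big(\max_{k\le r}Y_k\le0\big)\le\Phi(\mu).$$

The probability thus tends to one exactly when $\mu\to\infty$. ∎

## C Proofs of Theorems 2 and 3

We first confine the kinks to lags of order $h$. We then read (10) as an approximate characterization of the majorant. From here on $\mu$ is bounded.

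Along any subsequence with $r<q$ we have $\mu^2r\ge n\lambda^2/r\to\infty$. It follows that

$$h\le r,\qquad\mu\sqrt h\le C,\qquad\mu\sqrt h\ge1\ \text{ if }h<r,\qquad\delta h=\frac{\mu h}{\sqrt n\lambda}\to0.\tag{15}$$

Along such a subsequence, Doob's inequality for the reverse martingale $T_k/k$ gives $P(\sup_{k\ge r}S_k>0)\le1/(\mu^2r)\to0$. We may therefore let $\bar S$ be the majorant of the first $r$ steps, and we do so in Appendices C and D. Write $\bar S(x)=\sum_k\bar b_k\min(x,k)$.

*Proof of Theorem 2.* Put

$$\Xi=1+\sup_{k\ge1}\left\{\frac{|Z_k|}{k^{1/4}}+\frac{T_k^*}{k^{(1+\gamma)/2}}+\frac{T_k^*}{\sqrt h\,(1+k/h)^{3/4}}\right\}.$$

Gaussian tail bounds and Doob's inequality on dyadic blocks show that every moment of $\Xi$ is bounded uniformly in $n$. We work on $\Omega$.

If $k>h$ is a kink of $G$, then (13) and (15) give $k/h\le C\Xi(k/h)^{3/4}$. Thus every kink is at most $K=\min(r,\lceil C\Xi^4h\rceil)$. If $k$ is the first kink at or after $i$, then $k\sum_{l\ge i}b_l\le G(k)$. Using (13) again, we obtain

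$$T_K^*+\mu K+G(\infty)\le C\Xi^4\sqrt h,\qquad\sum_{l\ge i}b_l\le C\Xi\,i^{-(1-\gamma)/2}.\tag{16}$$

The majorant satisfies $\bar S(k)+\mu k=T_k$ at its kinks. So its kinks are also at most $K$, and (16) holds for $\bar S$ and $\bar b$ as well.

By Lemma 1 and summation by parts,

$$|\langle g_k,Z\rangle-T_k|\le C(\Xi k^{1/4}+\delta kT_k^*).$$

By (6),

$$|\langle g_k,\theta\rangle-G(k)|\le C\Big(\sum_lb_l+\delta kG(\infty)\Big).$$

Combine these bounds with (12), (16) and the estimate for $\langle g_k,\mathbf1\rangle$ in (6). For $k\le K$ we get

$$|R_k-(S_k-G(k))|\le\eta(k),\qquad|\langle g_k,\xi\rangle-T_k|\le\eta(k),\tag{17}$$

where

$$\eta(x)=C\Xi^4\big(x^{1/2-\gamma}+\delta\sqrt h\,x\big).$$

The rest is a variant of Marshall's (1970) lemma. By (10) and (17), the concave nondecreasing function $G+\eta$ dominates $S_0,\dots,S_K$. Hence $G+\eta\ge\bar S$.

On $F\cup\{0\}$ we have $G\le S+\eta\le\bar S+\eta$. The function $G$ is linear between these points and constant after the last one, while $\bar S+\eta$ is concave and nondecreasing. So $G\le\bar S+\eta$ everywhere. We conclude that

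$$|G-\bar S|\le\eta\ \text{ on }[0,\infty),\qquad0\le\bar S(k)-S_k\le2\eta(k)\ \text{ for }k\in F.\tag{18}$$

Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* In case (i) let $\ell=q$; here $r=q$ eventually. In case (ii) let $\ell=\mu^{-2}$ and $\nu=1$; here $r/\ell\to\infty$. In both cases $\ell\asymp h$.

Realize the walk as $T_k=\sqrt\ell\,W_{k/\ell}$. Then $\bar S(\ell t)/\sqrt\ell$ converges uniformly, almost surely, to the majorant $\bar W$ of $W_t-\nu t$. In case (ii) this uses $W_t-t\to-\infty$.

Since $\Xi$ is tight, we may restrict attention to the part of $\Omega$ where $\Xi$ is below a fixed constant. There $F/\ell$ is bounded, and $\eta(\ell t)/\sqrt\ell\to0$ locally uniformly by (15). By the second part of (18), every limit point of $F/\ell$ is a contact point of $\bar W$.

Conversely, Brownian motion lies strictly below its concave majorant on intervals of full measure, and distinct intervals have distinct slopes (Pitman & Uribe Bravo 2012, Proposition 1). A linear drift preserves this property, and the time of the maximum is unique. So $\bar W$ is not affine near any positive contact point.

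If a neighborhood of such a point contained no point of $F/\ell$ along a subsequence, the first part of (18) would make $\bar W$ affine there. This is impossible, and Hausdorff convergence follows by compactness.

The largest point of $\mathcal V(0,1)$ is the time of the Brownian maximum, which has Lévy's arcsine law. ∎

## D Proof of Theorem 4

Let $\bar N$ be the number of kinks of $\bar S$. We show that $N$ is at least $\bar N$, up to an error with bounded mean. We then show that the mean of $N$, after a smooth truncation, is at most $E\bar N+C$. Together these facts force $N-\bar N=O_P(1)$.

We use Theorem 1 of Abramson & Pitman (2011). The faces of the ordinary concave majorant of $S_0,\dots,S_r$ have lengths $L_i$ distributed as the cycle lengths of a uniform permutation of $r$ objects. Given the lengths, the slopes are $\zeta_i/\sqrt{L_i}-\mu$ with independent standard normal $\zeta_i$, and the faces are arranged by decreasing slope.

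The mean number of cycles of length $l$ is $1/l$. The mean number of ordered pairs of distinct cycles with lengths $l$ and $j$ is at most $1/(lj)$. The function $\bar S$ consists of the $\bar N$ rising faces, followed by a constant piece. In particular,

$$E\bar N=\sum_{l\le r}\frac{\bar\Phi(\mu\sqrt l)}l,\qquad E\bar N^2\le C\log^2n.\tag{19}$$

By (15), the terms with $l>h$ contribute at most $C$ to $E\bar N$.

**Lemma 5.** $E[(\bar N-N)_+1_\Omega]\le C$.

*Proof.* For $l\le h$ put $w_l=\max(1/l,l/h)^{\gamma/5}$. Then $\sum_{l\le h}\sqrt{w_l}/l\le C$. Call a face with length $l\le h$, mark $\zeta$ and weight $w=w_l$ *regular* if:

1. $\zeta\ge\mu\sqrt l+2w$;
2. no other face has a slope within $w/\sqrt l$ of its slope;
3. the steeper faces have total length at most $l/w^3$.

The mean number of rising faces of length $l$ that fail condition 1 is at most $w/l$.

Suppose condition 1 holds and a face with length $j$ and mark $\zeta'$ violates condition 2. Then $|\zeta-\zeta'\sqrt{l/j}|\le w$ and $\zeta'\ge w\sqrt{j/l}$. Condition on $\zeta$ when $j\le l$ and on $\zeta'$ when $j>l$. The mean number of such failures is at most

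$$\frac1l\Big(\sum_{j\le l}\frac{w\sqrt{j/l}}j+\sum_{j>l}\frac{w\,\bar\Phi(w\sqrt{j/l})}j\Big)\le\frac{Cw\log(e/w)}l.$$

By Markov's inequality, the mean number that satisfy condition 1 and fail condition 3 is at most

$$\frac1l\cdot\frac{w^3}l\sum_{j\ge1}\bar\Phi\big(2w\sqrt{j/l}\big)\le\frac wl.$$

Summing over $l$, the mean number of rising faces that are not regular is bounded.

A regular face ends at a point $v\le2l/w^3$. Concavity of $\eta$ and (15) give

$$\eta(v)\le2w^{-3}\eta(l)\le C\Xi^4w^2\sqrt l.$$

The right derivative of $G$ at the midpoint of the face lies between the chord slopes of $G$ over the two halves of the face. By (18), it differs from the slope of the face by at most $4\eta(v)/l\le C_1\Xi^4w^2/\sqrt l$.

If $2C_1\Xi^4w<1$, this difference is below $w/(2\sqrt l)$. By conditions 1 and 2, distinct regular faces with this property give distinct positive values of the right derivative of $G$. That derivative takes exactly $N$ positive values.

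The remaining regular faces number at most $2C_1\Xi^4\sum_{L_i\le h}w_{L_i}$. The cycle moments above bound the second moment of this sum by a constant. The Cauchy–Schwarz inequality finishes the proof. ∎

Put $\chi=\min(1,(2-\mathcal R)_+)$, with $\chi=0$ where $M$ is singular. Then $\chi=1$ on $\Omega$.

**Lemma 6.** $E[\chi N]\le E\bar N+C$.

*Proof.* The quantity $\mathcal R$ is built from norms of polynomials in the innovations and in $M^{-1}$. On $\{\mathcal R\le2\}$ we have $\|M^{-1}\|\le2n^{\kappa/4}$ and $H\ge I/2$. Hence $\chi$ and $\chi A\theta$ are locally Lipschitz, and their derivatives have polynomially bounded moments.

The gradient of $\chi$ vanishes on $\{\mathcal R<1\}$, whose complement has superpolynomially small probability. Gaussian integration by parts therefore gives

$$E[\chi\langle\xi,\theta\rangle]=E\langle\varepsilon,\chi A\theta\rangle=E[\chi\operatorname{div}(A\theta)]+o(1).$$

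Row $t$ of $A$ does not depend on $\varepsilon_t$, so this divergence is the trace of the map $v\mapsto\partial_{Av}\theta$.

Fix a possible support $F$, and let the $N$ columns of $Q$ be an orthonormal basis of $\operatorname{span}\{g_k:k\in F\}$. On the set where this support occurs, $\theta=Q(Q'HQ)^{-1}Q'(y-\mu\mathbf1)$. Almost everywhere on that set,

$$\partial_{Av}\theta=Q(Q'HQ)^{-1}Q'\big[\tau v+\partial_{Av}(y-\xi)-(\partial_{Av}H)\theta\big].$$

The columns of $Q$ are supported on the first $r$ coordinates. By (11) and the definition of $\mathcal R$, the compression of this map to the range of $Q$ is within $Cn^{-\gamma}$ of the identity wherever $\chi>0$. Its trace is thus $N(1+O(n^{-\gamma}))$, and

$$(1-Cn^{-\gamma})\,E[\chi N]\le E[\chi\langle\xi,\theta\rangle]+o(1).\tag{20}$$

By (11), hypercontractivity and the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(1)$ to the right side. On $\Omega$, (15) and (16) give

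$$\sum_kb_k\eta(k)\le C\Xi^4\Big(\sum_ii^{-1/2-\gamma}\sum_{k\ge i}b_k+\delta\sqrt h\,G(\infty)\Big)\le C\Xi^8.$$

The same bound holds for $\bar b$, and $\mu G(\infty)\le C\Xi^4$. Now use (17), the inequality $T_k\le\bar S(k)+\mu k$, and (18):

$$\begin{aligned}\langle\xi,\theta\rangle&\le\sum_kb_k\bar S(k)+C\Xi^8=\sum_k\bar b_kG(k)+C\Xi^8\\&\le\sum_k\bar b_k\bar S(k)+C'\Xi^8.\end{aligned}$$

The last sum equals $\int_0^\infty\bar S'(x)^2dx=\sum_i(\zeta_i-\mu\sqrt{L_i})_+^2$. For $a\ge0$,

$$E(\zeta-a)_+^2\le E[\zeta(\zeta-a)_+]=\bar\Phi(a).$$

By (19), the sum has mean at most $E\bar N$. Insert this into (20) and use $n^{-\gamma}E\bar N\to0$. ∎

*Proof of Theorem 4.* By (19), $E[\bar N1_{\Omega^c}]\to0$. Lemmas 5 and 6 then give

$$E|\chi N-\bar N|=E(\chi N-\bar N)+2E(\bar N-\chi N)_+\le C.$$

With Lemma 4, this shows that $|\hat F|=\bar N+O_P(1)$.

By (15), the mean absolute difference between $\bar N$ and $\#\{i:L_i\le h,\ \zeta_i>0\}$ is at most

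$$\sum_{l\le h}\frac{\mu}{\sqrt l}+\sum_{h<l\le r}\frac{\bar\Phi(\mu\sqrt l)}l\le C.$$

The Feller coupling (Arratia, Barbour & Tavaré 1992) matches the cycle counts with independent Poisson variables of means $1/l$, with total mean absolute error bounded by an absolute constant. Keep the cycles that have length at most $h$ and a positive mark. Their number in the Poisson model is Poisson with mean

$$\tfrac12\sum_{l\le h}\frac1l=\tfrac12\log h+O(1).$$

Under the natural coupling, a bounded change in the mean changes a Poisson variable by $O_P(1)$. This proves the first claim, and the normal limit follows from it. ∎
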